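# PRIVATE HIERARCHICAL CLUSTERING OF EVERY GRAPH IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give ADAPTIVE-DEGREE HIERARCHY, a pure edge-differentially private algorithm that clusters an arbitrary graph using polylogarithmically many noisy degree vectors. For any fixed $\gamma>0$, it runs in $\widetilde O(m+n^{1+\gamma})$ time and returns a tree of Dasgupta cost $O(\sqrt{\log n})\,\mathrm{OPT}+\widetilde O(nk/\epsilon)$. Here $k\le n$ is the number of Laplacian eigenvalues below a threshold $\mathrm{polylog}(n)/\epsilon$. With the factor $O(\log^3 n)$ in place of $O(\sqrt{\log n})$, the time is $\widetilde O(m+n)$. In the worst case the additive error is optimal up to logarithmic factors. Earlier algorithms with such an error needed exponential time, or approximate privacy and semidefinite programming. On well-clusterable graphs with polylogarithmic minimum degree and up to $\sqrt n$ clusters, our guarantee is purely multiplicative and does not depend on the number of clusters. A lower bound, tight up to logarithmic factors, gives the loss for larger numbers of clusters.

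## 1 INTRODUCTION

A hierarchical clustering (HC) of a weighted graph $G=(V,E,w_G)$ is a rooted binary tree $T$ with leaf set $V$. Dasgupta (2016) measures its quality by

$$\mathrm{cost}_G(T):=\sum_{\{u,v\}\in E}w_G(u,v)\,|\mathrm{leaves}(T[u\vee v])|,\tag{1}$$

where $T[u\vee v]$ is the smallest subtree containing $u$ and $v$. Let $n=|V|$, $m=|E|$ and $\mathrm{OPT}=\min_T\mathrm{cost}_G(T)$. Without privacy, recursive partitioning gives an $O(\sqrt{\log n})$ approximation (Charikar & Chatziafratis, 2017), and flow methods bring the running time close to linear (Sherman, 2009).

**Differentially Private Hierarchical Clustering.** Edge differential privacy (DP) requires that the released tree reveal little about any one edge. Imola et al. (2023) showed that pure $\epsilon$-DP forces additive error $\Omega(n^2/\epsilon)$ at every approximation factor $o(n)$. They nearly attained this error in exponential time, and reached $\widetilde O(n^{5/2}/\epsilon)$ in polynomial time under approximate DP. Eliáš et al. (2026) reduced the polynomial-time error to $\widetilde O(n^2)$ for fixed $\epsilon$. Their algorithm also uses approximate DP, and it solves a long sequence of semidefinite programs over $n\times n$ matrices.

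Anonymous (2027) asked whether cluster structure permits pure DP, a multiplicative guarantee and nearly linear time together. That paper builds a tree from one noisy degree vector. On graphs with $k$ well-separated clusters it obtains the factor $O(k^6/(\lambda_{k+1}^2\epsilon))$, where $\lambda_{k+1}$ is the $(k+1)$st eigenvalue of the normalized Laplacian. It also proves two limitations. A factor $\Omega(k)$ is necessary on constant-degree graphs, and one degree vector cannot reveal which clusters belong together. This leaves a broader question:

> *Does fast private HC need cluster structure at all? When the structure is present, must the approximation factor grow with the number of clusters?*

The answer to the first part is no. Above polylogarithmic degree, the answer to the second is no until $k$ reaches about $\sqrt n$. One parameter covers both statements.

**Definition 1.1** (Threshold rank)**.** Let $0=\mu_1\le\dots\le\mu_n$ be the eigenvalues of the unnormalized Laplacian $L_G$. For $\tau>0$, let $\mathrm{rk}_\tau(G):=|\{i:\mu_i<\tau\}|$.

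Every graph has $1\le\mathrm{rk}_\tau(G)\le n$. Since $\mu_{k+1}\ge\lambda_{k+1}d_{\min}$, where $d_{\min}$ is the minimum weighted degree, $\lambda_{k+1}d_{\min}\ge\tau$ implies $\mathrm{rk}_\tau(G)\le k$.

### 1.1 OUR RESULTS

Throughout, $0<\epsilon\le1$ and $\tau=(\log n)^{C_0}/\epsilon$ for an absolute constant $C_0$. Privacy holds on all inputs. For utility we assume that edge weights are at most $n^{10}/\epsilon$; any fixed exponent would do.

**Adaptive-Degree Hierarchy.** The main theorem makes no structural assumption.

**Theorem 1.2** (General graphs, informal)**.** *For every fixed $\gamma>0$, there is a pure $\epsilon$-edge-DP algorithm that runs in $\widetilde O(m+n^{1+\gamma})$ time and, with probability at least $1-n^{-10}$, returns a tree $T$ with*

$$\mathrm{cost}_G(T)\le O(\sqrt{\log n})\,\mathrm{OPT}+\tau n\,\mathrm{rk}_\tau(G).\tag{2}$$

*With the factor $O(\log^3n)$ in place of $O(\sqrt{\log n})$, the time is $\widetilde O(m+n)$.*

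The additive term is always $\widetilde O(n^2/\epsilon)$. To our knowledge, no earlier algorithm reached this error with a polylogarithmic factor in polynomial time under pure DP, or in subquadratic time on sparse graphs under approximate DP.

| Work | Graphs | DP | Time | Factor | Additive error |
|---|---|---|---|---|---|
| Imola et al. (2023) | all | pure | exponential | $1$ | $O(n^2\log n/\epsilon)$ |
| Imola et al. (2023) | all | approx. | polynomial | $O(\sqrt{\log n})$ | $\widetilde O(n^{5/2}/\epsilon)$ |
| Eliáš et al. (2026) | all | approx. | polynomial | $O(\sqrt{\log n})$ | $\widetilde O_\epsilon(n^2)$ |
| Anonymous (2027) | clusterable | pure | $O(m+n\log n)$ | $O(k^6/(\lambda_{k+1}^2\epsilon))$ | $0$ |
| Theorem 1.2 | all | pure | $\widetilde O(m+n^{1+\gamma})$ | $O(\sqrt{\log n})$ | $\widetilde O(n\,\mathrm{rk}_\tau/\epsilon)$ |
| Theorem 1.2 | all | pure | $\widetilde O(m+n)$ | $O(\log^3 n)$ | $\widetilde O(n\,\mathrm{rk}_\tau/\epsilon)$ |

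The tree is computed from a sparse private graph that approximates $G$ spectrally (Theorem 3.7). The same release therefore serves other cut-minimization problems.

**Well-Clusterable Regime.** A spectral gap reduces the additive term and also forces OPT to be large.

**Theorem 1.3** (Well-clusterable graphs, informal)**.** *If $k\le n/2$ and $\mu_{k+1}\ge\mu\ge\tau$, the same algorithm has approximation factor*

$$O(\sqrt{\log n})+\frac{8\tau k^2}{\mu n}.\tag{3}$$

*In particular, the factor is $O(\sqrt{\log n})$ whenever $k\le\sqrt n$ and $\lambda_{k+1}d_{\min}\ge\tau$.*

The algorithm is not given $k$ or $\mu$, and $\lambda_k$ need not be small.

**Privacy Lower Bound.** The second term of (3) cannot be avoided.

**Theorem 1.4** (Lower bound, informal)**.** *For $\mu\ge1/\epsilon$, every pure $\epsilon$-edge-DP algorithm has expected approximation factor $\Omega(k^2/(\epsilon\mu n))$ on some regular graph with $\mu_{k+1}\ge\mu$.*

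For $\mu\ge\tau$, the best private factor on this class is thus $1+k^2/(\epsilon\mu n)$, up to logarithmic factors, and it is attained in nearly linear time.

These results are asymptotic. The constant $C_0$ and the logarithmic factors in the running time are large. The algorithm of Anonymous (2027) is far simpler, and its bound is better when $k$, $\lambda_{k+1}$ and $\epsilon$ are all constant.

### 1.2 OTHER RELATED WORK

**Private synthetic graphs and clustering.** Aamand et al. (2025) and Fan et al. (2026) release cuts through private expander decomposition. Eliáš et al. (2026) reach nearly linear additive error, and Liu & Meng (2026) sharpen it to $O(n\log n)$. These polynomial-time algorithms use approximate DP and preserve cuts within a factor close to one. We accept a constant distortion in exchange for speed. He et al. (2024) privately recover flat clusters in well-clustered graphs.

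**Sources of our techniques.** Removing expanders level by level goes back to Spielman & Teng (2011). Sketched matrix potentials come from Arora & Kale (2007) and Orecchia et al. (2008). Fan et al. (2026) and Eliáš et al. (2026) also fit a graph against two one-sided errors. Lemma 3.1 is a variant of the noisy power method (Hardt & Price, 2014) that has no dependence on coherence. Lemma 3.2 uses the hash functions of Datar et al. (2004). Kapralov et al. (2020) combine hashing with successively better approximations to recover streaming sparsifiers. Querying a graph of contracted buckets is suggested by the quotient methods of Anonymous (2027).

## 2 PRELIMINARIES

We assume that $n$ exceeds an absolute constant, and count real arithmetic and sampling operations at unit cost. The notation $\widetilde O$ hides powers of $\log n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-20}$, conditional on all earlier steps. Put $\ell:=\lceil100\ln n\rceil$.

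### 2.1 GRAPHS AND HIERARCHICAL CLUSTERING

A graph $F$ on a set $U$ has degrees $d_F$, Laplacian $L_F=D_F-W_F$ and total edge weight $w(F)$. For a scalar or vector function $f$ on $U$, define

$$\mathcal E_F(f):=\sum_{\{u,v\}}w_F(u,v)\|f(u)-f(v)\|^2,\qquad\mathcal E_F^+(f):=\mathcal E_F(f)+\frac1n\sum_u\|f(u)\|^2.$$

For a partition $\mathcal P$ of $U$, let $F_{\mathcal P}$ consist of the edges inside parts. For positive vertex weights $d$, write $d(U)=\sum_ud(u)$, $\|f\|_d^2=\sum_ud(u)\|f(u)\|^2$ and

$$\mathrm{Var}_{\mathcal P,d}(f):=\sum_{B\in\mathcal P}\min_{z\in\mathbb R}\sum_{u\in B}d(u)(f(u)-z)^2.$$

We omit $d$ when $d\equiv1$. An inequality between these forms is meant for every real function $f$.

For a tree $T$ and $1\le t<n$, let $\mathcal P_t$ be the partition into maximal subtrees with at most $t$ leaves, and put $\mathcal P_0=\mathcal P_1$. An edge whose subtree in (1) has $s$ leaves is cut by exactly $s$ of these partitions. Hence, as in Charikar & Chatziafratis (2017),

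$$\mathrm{cost}_F(T)=\frac12\sum_{t=0}^{n-1}\sum_{B\in\mathcal P_t}\mathcal E_F(\mathbf 1_B).\tag{4}$$

### 2.2 DIFFERENTIAL PRIVACY

**Definition 2.1** (Edge differential privacy)**.** An algorithm $\mathcal A$ is *pure $\epsilon$-edge DP* if $\Pr[\mathcal A(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal O]$ for all events $\mathcal O$ and all graphs on $V$ with $\|w_G-w_{G'}\|_1\le1$.

A quantity is *public* if it is computed from earlier noisy answers and independent randomness. A graph $F$ on $U$ is *accessible* if it arises from $G$ by keeping the edges selected by a public rule, contracting public groups of vertices, and deleting loops. Our rules take polylogarithmic time per edge.

A *degree query* specifies an accessible $F$ and a public $g:U\to[-1,1]$. For every $u\in U$ it returns

$$\sum_vw_F(u,v)g(v)+Z_u,\qquad Z_u\sim\mathrm{Lap}(1)\text{ independently}.$$

The choice $g\equiv1$ gives the noisy degrees of $F$. A query takes $\widetilde O(m+n)$ time, and w.h.p. all $|Z_u|\le\ell$.

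Each query has $\ell_1$ sensitivity at most two. If the input weights are first divided by $\sigma=2K/\epsilon$, then $K$ adaptive queries are pure $\epsilon$-edge DP, by the Laplace mechanism and composition (Dwork & Roth, 2014).

### 2.3 NON-PRIVATE SUBROUTINES

We apply the following results only to public graphs. Each holds w.h.p.

**Lemma 2.2** (Expander decomposition; Saranurak & Wang, 2019)**.** *Let $H$ be a graph on $U$, let $\max\{1,d_H\}\le d\le n^{O(1)}$, and let $1/\mathrm{polylog}(n)\le\beta<1$. In nearly linear time one can partition $U$ into sets that are connected in $H$, such that the edges between parts weigh at most $\beta d(U)$ and the partition $\mathcal P$ satisfies*

$$\mathrm{Var}_{\mathcal P,d}\le\kappa(\beta)\,\mathcal E_H,\qquad\kappa(\beta)=(\log n)^{O(1)}/\beta^2.$$

To obtain this form, round the weights down to multiples of $n^{-3}$, add loops to raise the degrees to $d$, and apply the weighted version of their theorem. Each part then has conductance $\beta/(\log n)^{O(1)}$ with respect to $d$, and Cheeger's inequality gives the variance bound. See also Agassy et al. (2025).

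**Lemma 2.3** (Schur complements; Durfee et al., 2017)**.** *For a graph $Z$ and a set $C$ of its vertices, the form $g\mapsto\min\{\mathcal E_Z(f):f|_C=g\}$ equals $\mathcal E_S$ for a graph $S$ on $C$. In nearly linear time one can find a graph $\widetilde S$ with $\widetilde O(|C|)$ edges and $\frac12\mathcal E_S\le\mathcal E_{\widetilde S}\le\mathcal E_S$.*

**Lemma 2.4** (Balanced cuts)**.** *Consider a graph with $s\ge2$ vertices, $m'$ edges and polynomially bounded integer weights. One can find a cut with both sides of size $\Omega(s)$ whose weight is at most $\alpha$ times that of every cut with both sides of size at least $s/3$, in either of two regimes:*

1. *$\alpha=O(\sqrt{\log n})$ in $\widetilde O((m'+s)n^\gamma)$ time, for fixed $\gamma>0$ (Sherman, 2009, with the flows of Chen et al., 2022);*
2. *$\alpha=O(\log n)$ in $\widetilde O(m'+s)$ time (Orecchia et al., 2008, with the flows of Peng, 2016; see also Agassy et al., 2025).*

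## 3 ADAPTIVE DEGREES AND PRIVATE HIERARCHIES

We first use degree queries to sketch a matrix power, and use the sketches to fit a sparse graph. We then make the error of the fit multiplicative on most edges, and contract buckets to control the remaining edges. Appendix A contains the full proofs.

Fix $1\le c\le\log_2n$, and put $a:=144$ and $b:=(500c)^2$. A routine is *fast* if it makes polylogarithmically many degree queries and takes $\widetilde O(m+n^{1+1/c})$ time. In Lemmas 3.1–3.6, $G$ denotes the input divided by $\sigma$, so $w(G)\le n^{12}$. The accuracy parameters $\delta,\theta,\zeta$ lie in $[1/\mathrm{polylog}(n),1/2]$.

A *capacity* is a public integer function $d:U\to[d_0,n^{13}]$, where $|U|\le n$ and $d_0$ is a polylogarithmic integer fixed later. No bound on the number of queries depends on $d_0$. Put $D=\mathrm{diag}(d)$ and $\mathcal L_F=D^{-1/2}L_FD^{-1/2}$. If $d_F\le d$, then $0\preceq\mathcal L_F\preceq2I$. A graph $F$ is *$(\mathcal P,d)$-admissible* if $d_F\le d$ and $F=F_{\mathcal P}$.

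### 3.1 SKETCHING A MATRIX POWER

**Lemma 3.1** (Private power sketch)**.** *Let $F$ be accessible with $d_F\le d$. Let $A=A_0+\chi\mathcal L_F$ satisfy $I\preceq A\preceq3I$, where $A_0$ and $\chi\in[-1,1]$ are public and $A_0$ has $\widetilde O(n)$ nonzero entries. Let $p$ be an integer with $\log_2n\le p\le\mathrm{polylog}(n)$, and suppose $d_0\ge C\ell^2p^3/\delta^2$ for a large constant $C$. A fast routine returns $x:U\to\mathbb R^s$, with $s$ polylogarithmic, such that w.h.p. $\|x\|_d^2\le2\operatorname{tr}A^{2p}$ and*

$$\big|\mathcal E_Y(x)-\operatorname{tr}(A^{2p}\mathcal L_Y)\big|\le\delta\operatorname{tr}A^{2p}\qquad\text{for every graph }Y\text{ with }d_Y\le d.\tag{5}$$

*Proof idea.* In the usual noisy power method, one large coordinate forces large noise at every vertex. We group coordinates by scale, and a vertex reads a group only if it has substantial edge weight into it. The ignored entries form a matrix of small norm, and the noise at a vertex is controlled by the variances of its neighbors. We calibrate the scales on independent runs, so the process stays linear. □

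### 3.2 FITTING A SPARSE GRAPH

The next lemma finds edges that are long in one embedding and short in another, without examining all pairs. It makes no queries.

**Lemma 3.2** (Geometric matching)**.** *Given public $x,y:U\to\mathbb R^s$ with $s$ polylogarithmic, a partition $\mathcal P$ and a capacity $d$, a fast routine returns a $(\mathcal P,d)$-admissible graph $M$ with integer weights and at most $n$ edges. W.h.p., every $(\mathcal P,d)$-admissible $F$ satisfies*

$$\mathcal E_F(x)-a\,\mathcal E_M(x)+\mathcal E_M(y)-b\,\mathcal E_F(y)\le\|x\|_d^2/n.\tag{6}$$

**Lemma 3.3** (Additive fit)**.** *Let $\mathcal P$ be public, let $F$ be accessible and $(\mathcal P,d)$-admissible, and suppose $d_0\ge(\ell/\theta)^{C}$ for a large constant $C$. A fast routine returns a $(\mathcal P,d)$-admissible graph $H$ with $\widetilde O(n)$ edges such that w.h.p.*

$$\mathcal E_F\le a\,\mathcal E_H+\theta\,\mathrm{Var}_{\mathcal P,d},\qquad\mathcal E_H\le b\,\mathcal E_F+\theta\,\mathrm{Var}_{\mathcal P,d}.\tag{7}$$

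*Proof idea.* We track each inequality by the trace of a matrix power. Lemma 3.1 sketches the two gradients, and Lemma 3.2 supplies a graph that barely increases the sum of the traces. The average of polylogarithmically many such graphs satisfies (7). □

**Lemma 3.4** (Multiplicative fit inside parts)**.** *Let $F$ be accessible with $d_F\le d$, and suppose $d_0\ge(\ell/\zeta)^{C}$ for a large constant $C$. A fast routine returns a partition $\mathcal P$ and a graph $H$ with $\widetilde O(n)$ edges and $d_H\le d$. W.h.p., $w(F)-w(F_{\mathcal P})\le d(U)/16$ and*

$$\mathcal E_{F_{\mathcal P}}\le a\,\mathcal E_H+\zeta\,\mathcal E_F^+,\qquad\mathcal E_H\le b\,\mathcal E_{F_{\mathcal P}}+\zeta\,\mathcal E_F^+.\tag{8}$$

*Proof idea.* We alternate between fitting the edges inside the current parts and decomposing the fitted graph into expanders. Each round halves the variance in (7), up to a multiple of $\mathcal E_F$. □

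### 3.3 BUCKETS AND THE SYNTHETIC GRAPH

Applying Lemma 3.4 repeatedly to the edges between parts stalls at total weight about $d_0n$, because every vertex has capacity at least $d_0$. To go further, we let well-connected vertices share one such allowance. Put

$$h:=\lceil12\log_2n\rceil,\qquad\Lambda:=72\,b\,d_0h,\qquad\Gamma:=180\,ab=O(c^2).$$

Fix $d_0\ge\ell+1$ large enough for Lemma 3.4 with $\zeta=1/(36h)$. A partition $\mathcal Q$ of $V$ into *buckets* is *valid* if $\Lambda\,\mathrm{Var}_{\mathcal Q}\le\frac14\mathcal E_G^+$. The partition into singletons is valid.

**Lemma 3.5** (From buckets to a graph)**.** *Given a public valid partition $\mathcal Q$, a fast routine returns a graph $H$ on $V$ with $\widetilde O(n)$ edges. W.h.p., some subgraph $R$ of $G$ satisfies*

$$w(R)\le d_0|\mathcal Q|,\qquad L_G\preceq L_H+2L_R+I/n,\qquad L_H\preceq\Gamma(L_G+I/n).\tag{9}$$

**Lemma 3.6** (From a graph to buckets)**.** *Given a public graph $H$ on $V$ and $1\le\rho\le n$, one can compute in nearly linear time a partition $\mathcal Q$ such that w.h.p.*

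$$|\mathcal Q|\le h\,\mathrm{rk}_\rho(H),\qquad\rho\,\mathrm{Var}_{\mathcal Q}\le h\,\kappa(1/64)\,\mathcal E_H.$$

Algorithm 1 alternates these two lemmas, with $\rho:=4\Lambda\Gamma h\,\kappa(1/64)$.

---

**Algorithm 1:** Private synthetic graph

**Input:** A graph $G$; $\epsilon$; $c$
**Output:** A graph on $V$ with $\widetilde O(n)$ edges

1. Divide the weights by $\sigma=2K/\epsilon$, where $K$ is a fixed polylogarithmic bound on the number of queries below.
2. Let $\mathcal Q_0$ be the partition into singletons.
3. For $t=0,\dots,h$, compute $H_t$ from $\mathcal Q_t$ by Lemma 3.5, then $\mathcal Q_{t+1}$ from $H_t$ by Lemma 3.6.
4. Return $\sigma H_h$.

If a public quantity leaves its stated range, or a public step would exceed its time or query bound, return the empty graph.

---

**Theorem 3.7** (Fast private synthetic graph)**.** *Algorithm 1 is pure $\epsilon$-edge DP and runs in $\widetilde O(m+n^{1+1/c})$ time. There is $\tau_0=(\log n)^{O(1)}/\epsilon$ such that, with probability at least $1-n^{-11}$, its output $H$ and some subgraph $R$ of the input $G$ satisfy*

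$$w(R)\le\tau_0\,\mathrm{rk}_{\tau_0}(G),\qquad L_G\preceq L_H+2L_R+\frac{\tau_0}nI,\qquad L_H\preceq\Gamma L_G+\frac{\tau_0}nI.\tag{10}$$

*Proof idea.* The missing edges weigh at most $d_0|\mathcal Q_t|$, so they create far fewer than $|\mathcal Q_t|$ new small eigenvalues. The number of buckets therefore halves in each pass until it is comparable to the threshold rank of $G$. □

### 3.4 ADAPTIVE-DEGREE HIERARCHY

ADAPTIVE-DEGREE HIERARCHY runs Algorithm 1 and splits its output recursively using Lemma 2.4.

**Theorem 3.8** (Adaptive-Degree Hierarchy)**.** *The algorithm is pure $\epsilon$-edge DP. With probability at least $1-n^{-10}$, its output $T$ satisfies*

$$\mathrm{cost}_G(T)\le\alpha'\,\mathrm{OPT}+\tau n\,\mathrm{rk}_\tau(G).$$

*For fixed $\gamma>0$ and $c=\lceil1/\gamma\rceil$, we have $\alpha'=O(\sqrt{\log n})$ and time $\widetilde O(m+n^{1+\gamma})$. For $c=\log_2n$, we have $\alpha'=O(\log^3n)$ and time $\widetilde O(m+n)$.*

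**Corollary 3.9** (Well-clusterable graphs)**.** *If $k\le n/2$ and $\mu_{k+1}\ge\mu\ge\tau$, then on the same event*

$$\mathrm{cost}_G(T)\le\Big(\alpha'+\frac{8\tau k^2}{\mu n}\Big)\mathrm{OPT}.$$

## 4 LOWER BOUNDS

**Theorem 4.1.** *Let $k\ge2$ be even, let $n=ks$ with an integer $s\ge2$, and let $\mu\ge1/\epsilon$. For every pure $\epsilon$-edge-DP HC algorithm $\mathcal A$, there is a regular weighted graph $G$ on $n$ vertices with*

$$\mu_{k+1}\ge\mu,\qquad\mathrm{OPT}\le\frac{\mu n^2}k,\qquad\mathbb E[\mathrm{cost}_G(\mathcal A(G))]\ge\frac{nk}{400\,\epsilon}.$$

The expected factor is therefore at least $k^2/(400\epsilon\mu n)$. Every tree costs at most $n\,\mathrm{OPT}$, so Corollary 3.9 also holds in expectation. The two bounds agree up to logarithmic factors.

The instance joins $k$ cliques along a hidden perfect matching. Hidden matchings were used by Agarwal et al. (2022), and by Anonymous (2027, Proposition B.4) to limit what degrees reveal. Here privacy hides the matching. Appendix B gives the proof.

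## A PROOFS FOR ADAPTIVE DEGREES AND PRIVATE HIERARCHIES

### A.1 THE POWER SKETCH

For a matrix, $\|\cdot\|_q$ denotes the Schatten norm, and $\|\cdot\|_\infty$ is the operator norm.

*Proof of Lemma 3.1.* Put $\eta=\delta/(100p)$ and $s=\lceil C\ell^5/\delta^2\rceil$.

**Concentration.** Let $X=\sum_i\alpha_iZ_i$, where the $Z_i$ are independent $\mathrm{Lap}(1)$ variables and $\mathbb EX^2=2\sum_i\alpha_i^2=1$. Then

$$\mathbb Ee^{\pm X}=\prod_i(1-\alpha_i^2)^{-1}\le2,\qquad\text{so}\qquad\Pr[|X|>t]\le4e^{-t}.$$

Apply Hoeffding's inequality to $\min\{X^2,\ell^2\}$. With probability at least $1-n^{-50}$, $s$ independent copies of $X$ all have absolute value at most $\ell$, and their mean square lies in $1\pm\delta/10$.

**Runs.** Query the noisy degrees of $F$ once, and let $\widehat D_F$ be their diagonal matrix. A *run* starts from a vector $z_0$ of independent Laplace variables of variance one. It produces $z_1,z_2,\dots$, and we write $f_j=D^{-1/2}z_j$.

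Step $j$ is specified by a power of two $t_j(v)$ for each vertex $v$, and by a set of *active* values at each vertex $u$. Let $U_{j,t}=\{v:t_j(v)=t\}$. For each nonempty class $U_{j,t}$, the step makes a fresh query with

$$g=\mathbf 1_{U_{j,t}}\cdot\mathrm{clip}_{[-1,1]}(f_j/t).$$

Let $y_j(u)$ be the sum, over the values $t$ active at $u$, of $t$ times the answer at $u$. The step outputs

$$z_{j+1}=A_0z_j+\chi D^{-1/2}(\widehat D_Ff_j-y_j).$$

**Calibration.** We specify the steps in the order $j=0,\dots,p-1$. Make $s$ fresh runs through the steps before $j$. Let $t_j(v)$ be the least power of two that is at least $2\ell$ times the observed root mean square of $f_j(v)$. Then query $g=\mathbf 1_{U_{j,t}}$ for each class, and declare $t$ active at $u$ if the answer is at least $2\ell$. W.h.p.,

$$w_F(u,U_{j,t})\ge1\ \text{ if $t$ is active at $u$},\qquad w_F(u,U_{j,t})\le3\ell\ \text{ otherwise}.\tag{11}$$

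Finally, make $s$ fresh runs through all $p$ steps. Let $x(u)$ list their values of $f_p(u)$, divided by $\sqrt s$.

**The unclipped process.** Condition on $\widehat D_F$ and on the specifications of the steps so far, and consider a fresh run with clipping omitted. Let $W_j$ keep the entries $w_F(u,v)$ for which $t_j(v)$ is inactive at $u$. Then

$$z_{j+1}=A_j'z_j+\xi_j,\qquad A_j'=A+\chi D^{-1/2}(\widehat D_F-D_F+W_j)D^{-1/2}.$$

The noise $\xi_j$ is centered, is independent of $z_j$, and has a diagonal covariance $\Xi_j$. Hence the covariance $\Sigma_j$ of $z_j$ satisfies

$$\Sigma_0=I,\qquad\Sigma_{j+1}=A_j'\Sigma_jA_j'^{\top}+\Xi_j.$$

Every linear function of $z_j$ is a linear combination of independent Laplace variables, so the concentration bound applies to it. By induction on $j$, w.h.p.

$$\ell^2\,\frac{\Sigma_j(v,v)}{d(v)}\le t_j(v)^2\le32\ell^2\,\frac{\Sigma_j(v,v)}{d(v)}.\tag{12}$$

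Indeed, the lower bounds for earlier steps ensure that the fresh runs are never clipped. These runs then coincide with unclipped runs, and their mean squares give (12) for step $j$. The final runs are unclipped for the same reason.

**Covariance estimate.** Put $\nu=\|A\|_{2p}\ge1$ and

$$e_j=\nu^{-2j}\|\Sigma_j-A^{2j}\|_{p/j},$$

with $p/0=\infty$. Since $\|A^{2j}\|_{p/j}=\nu^{2j}$, we have $\|\Sigma_j\|_{p/j}\le(1+e_j)\nu^{2j}$. We prove by induction that

$$1+e_j\le(1+5\eta)^j\qquad\text{and}\qquad\Sigma_j\succeq(1-\eta)^{2j}I.$$

Both hold for $j=0$. If they hold for $j<p$, then $\frac12I\preceq\Sigma_j\preceq2n9^pI$. By (12), step $j$ has $O(p)$ classes.

By (11), every row of $W_j$ sums to $O(p\ell)$, and column $v$ sums to at most $d(v)$. Cauchy–Schwarz gives

$$\|D^{-1/2}W_jD^{-1/2}\|_\infty=O\big(\sqrt{p\ell/d_0}\big).$$

The error in $\widehat D_F$ adds at most $\ell/d_0$ to $\|A_j'-A\|_\infty$. Since $n^{1/p}\le2$, the assumption on $d_0$ gives $\|A_j'-A\|_{2p}\le\eta$. In particular, all singular values of $A_j'$ are at least $1-\eta$, which proves the second claim for $j+1$.

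For the noise, (11) and (12) give

$$\Xi_j(u,u)\le\frac2{d(u)}\sum_{t\text{ active at }u}t^2\le\frac2{d(u)}\sum_vw_F(u,v)\,t_j(v)^2\le64\ell^2\sum_v\frac{w_F(u,v)}{d(u)d(v)}\,\Sigma_j(v,v).$$

The symmetric nonnegative matrix with entries $w_F(u,v)/(d(u)d(v))$ has row sums at most $1/d_0$. Its norm on every $\ell_q$ is therefore at most $1/d_0$. Taking the diagonal does not increase a Schatten norm, so $\|\Xi_j\|_q\le\eta\|\Sigma_j\|_q$ for all $q\ge1$. It follows that

$$\|\Xi_j\|_{p/(j+1)}\le n^{1/p}\|\Xi_j\|_{p/j}\le2\eta(1+e_j)\nu^{2j}.$$

Now write

$$\Sigma_{j+1}-A^{2j+2}=A(\Sigma_j-A^{2j})A+(A_j'\Sigma_jA_j'^{\top}-A\Sigma_jA)+\Xi_j.$$

Hölder's inequality with exponents $2p$, $p/j$, $2p$ bounds the first two terms, and gives

$$e_{j+1}\le e_j+(2\eta+\eta^2)(1+e_j)+2\eta(1+e_j)\le e_j+5\eta(1+e_j).$$

This completes the induction. At $j=p$ we obtain $\|\Sigma_p-A^{2p}\|_1\le(\delta/10)\operatorname{tr}A^{2p}$.

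**Conclusion.** Apply the concentration bound to every $f_p(u)$ and every difference $f_p(u)-f_p(v)$. W.h.p.,

$$\|x\|_d^2=(1\pm\delta/10)\operatorname{tr}\Sigma_p,\qquad\mathcal E_Y(x)=(1\pm\delta/10)\operatorname{tr}(\Sigma_p\mathcal L_Y)$$

for all graphs $Y$ at once. Together with $0\preceq\mathcal L_Y\preceq2I$, this proves both bounds of the lemma. The routine makes $O(p^3s)$ queries and takes $\widetilde O(m+n)$ time. □

### A.2 THE FITTING LEMMAS

#### A.2.1 Geometric Matching

*Proof of Lemma 3.2.* If $x=0$, return the empty graph. Otherwise start with $M$ empty, and call $u$ *live* while $d_M(u)<d(u)$. To *saturate* a pair of live vertices, increase its weight until one endpoint is no longer live. This happens at most $n$ times and keeps the weights integral.

**Cleaning a set.** Given a vertex set and a scale $r$, we saturate pairs at $x$-distance at least $r/4$ until the live vertices of the set have $x$-diameter less than $r$. To do so, repeat the following $24\ell$ times, choosing between the two operations by a fair coin.

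1. Pair the live vertices uniformly at random, and saturate the pairs at distance at least $r/4$.
2. Choose a uniformly random live vertex. Saturate pairs between the live vertices at distance less than $r/4$ from it and those at distance at least $r/2$ from it, until one of these two sets has no live vertex.

Let the potential be the number $t$ of live vertices if their diameter is at least $r$, and zero otherwise. Suppose it is positive, so $t\ge2$.

If at least half of the live pairs are at distance at least $r/4$, operation 1 removes at least $\lfloor t/2\rfloor/2\ge t/6$ vertices in expectation. Otherwise, the inner set of operation 2 has expected size at least $t/2$. That operation either removes the whole inner set or makes the diameter less than $r$. In both cases the expected potential shrinks by a factor $11/12$ per repetition. Cleaning therefore fails with probability at most $ne^{-2\ell}$, and its time is nearly linear in the size of the set.

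**Hashing.** Let $r_0$ be the largest power of two with $r_0^2d(U)\le\|x\|_d^2/n$. Process the $O(\log n)$ powers of two $r\in[r_0,2\|x\|_d]$ in decreasing order.

At scale $r$, repeat the following $\lceil\ell n^{1/c}\rceil$ times. Draw $\ell$ independent functions

$$u\mapsto\big\lfloor(\langle g,y(u)\rangle+\omega)/r\big\rfloor,$$

where $g$ is a standard Gaussian vector and $\omega$ is uniform in $[0,r)$. Group the vertices that agree on all $\ell$ functions and lie in the same part of $\mathcal P$. Clean each group. The total time is $\widetilde O(n^{1+1/c})$.

One function separates a pair at $y$-distance $t$ with probability $\mathbb E\min\{1,|g_1|t/r\}$. This is at most $t/r$, and it is at least $1/2$ when $t\ge r$. So a pair at $y$-distance more than $r$ shares a group with probability at most $2^{-\ell}$. A pair in one part at $y$-distance at most $2r/\sqrt b$ shares a group with probability at least $(1-2/\sqrt b)^\ell\ge n^{-1/c}$. W.h.p., at every scale, pairs of the first kind never share a group and every pair of the second kind does so at least once.

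**Charging.** Let $r_e$ be the scale at which the edge $e$ was added, and put $Z=\sum_ew_M(e)r_e^2$. Then $\mathcal E_M(x)\ge Z/16$ and $\mathcal E_M(y)\le Z$, so

$$a\,\mathcal E_M(x)-\mathcal E_M(y)\ge8Z.\tag{13}$$

Let $r_u$ be the scale at which $u$ stopped being live, or zero if it is still live. The scales decrease, so $\sum_ud(u)r_u^2\le2Z$.

Consider a pair in one part with $\|x(u)-x(v)\|\ge r_0$ and $\|x(u)-x(v)\|^2>b\|y(u)-y(v)\|^2$. Choose the scale $r$ with $r\le\|x(u)-x(v)\|<2r$. The pair has $y$-distance less than $2r/\sqrt b$, so it shared a group at that scale. After that group was cleaned, one of its endpoints was not live. Hence $\|x(u)-x(v)\|^2\le4(r_u^2+r_v^2)$.

Summing over the edges of an admissible $F$ gives

$$\mathcal E_F(x)-b\,\mathcal E_F(y)\le4\sum_ud(u)r_u^2+r_0^2d(U)\le8Z+\|x\|_d^2/n.$$

Together with (13), this is (6). □

#### A.2.2 Additive Fit

*Proof of Lemma 3.3.* Put

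$$\delta=\frac{\theta}{20b},\qquad p=\Big\lceil\frac{\log_2(2n)}\delta\Big\rceil,\qquad q=2p+1,\qquad N=\lceil q/\delta\rceil.$$

For an admissible graph $M$, the matrices

$$X^+(M)=\frac{\mathcal L_F-a\mathcal L_M}{2b},\qquad X^-(M)=\frac{\mathcal L_M-b\mathcal L_F}{2b}$$

have operator norm at most one. Given $M_1,\dots,M_t$ with $t\le N$, define

$$A_t^\pm=2I+\frac1N\sum_{i\le t}X^\pm(M_i),\qquad\Psi_t=\operatorname{tr}(A_t^+)^q+\operatorname{tr}(A_t^-)^q.$$

Both $A_t^\pm$ meet the hypotheses of Lemma 3.1. Let $x$ be the sketch for $A_t^+$ and $y$ the sketch for $A_t^-$, and obtain $M_{t+1}$ from Lemma 3.2.

The bound (5) is uniform over graphs, so it applies to both $F$ and $M_{t+1}$. Combining it with (6) and $A_t^\pm\succeq I$ gives

$$\sum_\pm\operatorname{tr}\big((A_t^\pm)^{2p}X^\pm(M_{t+1})\big)\le\frac{2/n+(1+b)\delta}{2b}\,\Psi_t\le2\delta\Psi_t.$$

Expand $\operatorname{tr}(A+X/N)^q$ for either sign. By Hölder's inequality, a product with $j$ factors $X/N$ has trace at most $N^{-j}\operatorname{tr}A^{q-j}\le N^{-j}\operatorname{tr}A^q$. The terms with $j\ge2$ thus total at most $(q/N)^2\operatorname{tr}A^q$. Therefore

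$$\Psi_{t+1}\le\Big(1+\frac{2\delta q}N+\frac{q^2}{N^2}\Big)\Psi_t\le e^{3\delta q/N}\Psi_t.$$

Since $\Psi_0\le2n2^q$, every eigenvalue of $A_N^\pm$ is at most $2(2n)^{1/q}e^{3\delta}\le2e^{4\delta}\le2+10\delta$.

Return $H=\frac1N\sum_iM_i$. Then $X^\pm(H)=A_N^\pm-2I\preceq10\delta I$. This is (7) with $\|f\|_d^2$ in place of the variance. Subtracting from $f$ its $d$-weighted mean on each part changes neither $\mathcal E_F(f)$ nor $\mathcal E_H(f)$, and so gives (7). □

#### A.2.3 Multiplicative Fit

*Proof of Lemma 3.4.* Put

$$J=\lceil14\log_2n\rceil,\qquad\beta=\frac1{32aJ},\qquad\kappa=\kappa(\beta)\ge1,\qquad\theta=\min\Big\{\frac1{16J},\frac\zeta{2\kappa b}\Big\}.$$

Start from $\mathcal P_0=\{U\}$. Let $H_j$ be the fit of $F_{\mathcal P_j}$ from Lemma 3.3, and let $\mathcal P_{j+1}$ be the decomposition of $H_j$ from Lemma 2.2. Its parts are connected in $H_j$, so it refines $\mathcal P_j$. Return $\mathcal P_J$ and $H_J$.

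Sum the first inequality of (7) over the indicators of the parts of $\mathcal P_{j+1}$, and divide by two. The edges of $F$ newly cut in this round weigh at most $(a\beta+\theta/2)d(U)$. Over $J$ rounds the total is at most $d(U)/16$.

Lemma 2.2 and the second inequality of (7) give

$$\mathrm{Var}_{\mathcal P_{j+1},d}\le\kappa\,\mathcal E_{H_j}\le\kappa b\,\mathcal E_F+\tfrac12\mathrm{Var}_{\mathcal P_j,d}.$$

Since $\mathrm{Var}_{\mathcal P_0,d}(f)\le n^{13}\sum_uf(u)^2$, it follows that $\mathrm{Var}_{\mathcal P_J,d}\le2\kappa b\,\mathcal E_F^+$. Substituting this into (7) for $H_J$ proves (8). □

### A.3 BUCKETS

#### A.3.1 From Buckets to a Graph

*Proof of Lemma 3.5.* **Construction.** Let $G_0=G$. For $i=0,\dots,h-1$, do the following.

1. Query the noisy degrees of $G_i$. Call a vertex *light* if its answer is below $2d_0$. W.h.p., light vertices have degree at most $3d_0$ in $G_i$, and the others have degree at least $d_0$.
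2. Contract the light vertices of each bucket into one node. Call the resulting graph $F_i$ and its node set $U_i$.
3. Query the noisy degrees $\widehat d$ of $F_i$, and put $d=\lceil\widehat d\,\rceil+2d_0$. W.h.p., $d_{F_i}+d_0\le d\le d_{F_i}+3d_0$.
4. Apply Lemma 3.4 to $F_i$ with $\zeta=1/(36h)$, obtaining $\mathcal P_i$ and $\overline H_i$. Let $G_{i+1}$ consist of the edges of $G_i$ whose endpoints map to different parts of $\mathcal P_i$.
5. Lift $\overline H_i$ to a graph $H_i'$ on $V$ as follows. A node formed from $t$ light vertices has capacity at most $6d_0t$. Assign its incident weight greedily to these vertices, at most $6d_0$ to each, splitting an edge when a vertex is full. This adds at most $n$ edges.

Membership in $G_i$ is decided by comparing at most $h$ public labels, so all queried graphs are accessible. Return $H=18a\sum_iH_i'$, and let $R=G_h$.

**Residual weight.** At most $2w(G_i)/d_0$ vertices are not light, so $d(U_i)\le8w(G_i)+3d_0|\mathcal Q|$. Lemma 3.4 gives

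$$w(G_{i+1})\le\tfrac12w(G_i)+\tfrac3{16}d_0|\mathcal Q|.$$

Hence $w(R)\le1+\frac38d_0|\mathcal Q|\le d_0|\mathcal Q|$.

**Effect of contraction.** Fix $i$ and $f:V\to\mathbb R$, and put $v=\mathrm{Var}_{\mathcal Q}(f)$. Let $\bar f$ assign to each node of $U_i$ the mean of $f$ over its vertices. The deviations of $f$ from these means vanish outside the light vertices, and their squares sum to at most $v$.

Let $Y$ be any graph on $V$ in which light vertices have degree at most $6d_0$, and let $\overline Y$ be its contraction. Across an edge, the differences of $f$ and of $\bar f$ differ by two deviations. Therefore

$$\mathcal E_Y(f)\le3\mathcal E_{\overline Y}(\bar f)+18d_0v,\qquad\mathcal E_{\overline Y}(\bar f)\le3\mathcal E_Y(f)+18d_0v.\tag{14}$$

Taking $Y=G_i$ and using $\sum\bar f^2\le\sum f^2$ gives $\mathcal E_{F_i}^+(\bar f)\le3\mathcal E_G^+(f)+18d_0v$.

The graph $Y_i=G_i-G_{i+1}$ contracts to $(F_i)_{\mathcal P_i}$, and $H_i'$ contracts to $\overline H_i$. Combining (8) with (14) yields

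$$\begin{aligned}\mathcal E_{Y_i}(f)&\le9a\,\mathcal E_{H_i'}(f)+9\zeta\,\mathcal E_G^+(f)+72bd_0v,\\ \mathcal E_{H_i'}(f)&\le9b\,\mathcal E_{Y_i}(f)+9\zeta\,\mathcal E_G^+(f)+72bd_0v.\end{aligned}$$

**Summation.** Over the $h$ levels, the last two terms of either line total $\frac14\mathcal E_G^+(f)+\Lambda v$. Since $\mathcal Q$ is valid, this is at most $\frac12\mathcal E_G^+(f)$. Also $\sum_iY_i=G-R$. Thus

$$\mathcal E_G-\mathcal E_R\le\tfrac12\mathcal E_H+\tfrac12\mathcal E_G^+,\qquad\mathcal E_H\le18a\cdot10b\,\mathcal E_G^+.$$

Rearranging gives (9). □

#### A.3.2 From a Graph to Buckets

*Proof of Lemma 3.6.* Let $U$ be the set of vertices not yet placed in a bucket; initially $U=V$. Attach to each $u\in U$ a new pendant vertex by an edge of weight $\rho$. Let $S$ be the Schur complement onto the pendant vertices, which we identify with $U$. Thus

$$\mathcal E_S(g)=\min_f\Big[\mathcal E_H(f)+\rho\sum_{u\in U}(f(u)-g(u))^2\Big].$$

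Taking $f=0$ shows that $S$ has degrees at most $\rho$. Also $\mathcal E_S(f|_U)\le\mathcal E_H(f)$ for every $f$.

We claim that $\mathrm{rk}_{\rho/4}(S)\le\mathrm{rk}_\rho(H)$. The minimizer $f$ can be chosen to depend linearly on $g$. If $\mathcal E_S(g)<\rho\|g\|^2/4$, then $\|f|_U-g\|<\|g\|/2$. So $\|f\|>\|g\|/2$, and hence $\mathcal E_H(f)<\rho\|f\|^2$. The map $g\mapsto f$ is therefore injective on the span of the eigenvectors of $L_S$ with eigenvalue below $\rho/4$, and the min-max principle proves the claim.

Compute $\widetilde S$ by Lemma 2.3, and decompose it by Lemma 2.2 with $d\equiv\rho$ and $\beta=1/64$. The boundary weights $\mathcal E_{\widetilde S}(\mathbf 1_B)$ of the parts sum to at most $\rho|U|/32$. Make a bucket of every part with $\mathcal E_{\widetilde S}(\mathbf 1_B)<\rho|B|/16$. These parts cover at least half of $U$.

A nonzero combination $g=\sum_Bg_B\mathbf 1_B$ of the new buckets satisfies

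$$\mathcal E_S(g)\le2\mathcal E_{\widetilde S}(g)\le4\sum_Bg_B^2\,\mathcal E_{\widetilde S}(\mathbf 1_B)<\frac\rho4\|g\|^2.$$

By the claim, there are at most $\mathrm{rk}_\rho(H)$ new buckets. Their contribution to $\rho\,\mathrm{Var}_{\mathcal Q}(f)$ is at most

$$\kappa(1/64)\,\mathcal E_{\widetilde S}(f|_U)\le\kappa(1/64)\,\mathcal E_H(f).$$

Remove them from $U$ and repeat with the same $H$. There are at most $\log_2n+1\le h$ rounds, and summing over the rounds proves both bounds. □

#### A.3.3 The Synthetic Graph

*Proof of Theorem 3.7.* The algorithm reads the input only through degree queries. It makes $h+1$ calls to a fast routine, so there is a polylogarithmic query bound $K$ that depends only on $n$ and $c$. The stopping rule enforces this bound on every input. Privacy follows from Section 2.2, and the running time follows from Lemmas 3.5 and 3.6.

With probability at least $1-n^{-11}$, all the polylogarithmically many subroutine calls succeed. Assume that they do. Work with the scaled graph $G$, and put $k=\mathrm{rk}_{3\rho}(G)$.

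**Validity.** If $\mathcal Q_t$ is valid, then (9) holds for $H_t$ and some subgraph $R_t$. By Lemma 3.6 and the choice of $\rho$,

$$\Lambda\,\mathrm{Var}_{\mathcal Q_{t+1}}\le\frac{\Lambda h\,\kappa(1/64)}\rho\,\Gamma\,\mathcal E_G^+=\tfrac14\mathcal E_G^+.$$

So every $\mathcal Q_t$ is valid.

**Number of buckets.** The matrix $2L_{R_t}$ has trace at most $4d_0|\mathcal Q_t|$. It therefore has at most $4d_0|\mathcal Q_t|/\rho$ eigenvalues above $\rho$. Let $f$ be orthogonal to the corresponding eigenvectors and to the first $k$ eigenvectors of $L_G$. Then (9) gives

$$\mathcal E_{H_t}(f)\ge(3\rho-\rho-1/n)\|f\|^2\ge\rho\|f\|^2.$$

Hence $\mathrm{rk}_\rho(H_t)\le k+4d_0|\mathcal Q_t|/\rho$. Since $\rho\ge8d_0h$, Lemma 3.6 gives

$$|\mathcal Q_{t+1}|\le hk+\tfrac12|\mathcal Q_t|.$$

It follows that $|\mathcal Q_h|\le3hk$ and $w(R_h)\le3d_0hk\le\rho k$.

Multiplying by $\sigma$ proves (10) with $\tau_0=3\rho\sigma$, because $\Gamma\le\rho$. The statement remains true when $\tau_0$ is increased, so one value $(\log n)^{O(1)}/\epsilon$ serves all $c\le\log_2n$. □

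### A.4 HIERARCHY GUARANTEES

*Proof of Theorem 3.8.* The tree is a post-processing of $H$, so it is private. The weights of $H$ are polynomially bounded integer multiples of $\sigma/N$, where $N$ is the iteration count in Lemma 3.3. Hence Lemma 2.4 applies. We use its first regime for $c=\lceil1/\gamma\rceil$ and its second for $c=\log_2n$. The recursion has depth $O(\log n)$, which gives the time bounds. It makes fewer than $n$ calls, so the total failure probability is at most $n^{-10}$.

We recall the analysis of recursive balanced cuts by Charikar & Chatziafratis (2017). Let $T^*$ be optimal for $G$, and let $s^*(e)$ be the number of leaves of $T^*[u\vee v]$ for $e=\{u,v\}$.

Consider a cluster of $T$ of size $s$, and restrict $T^*$ to it. Descend through larger children until at most $2s/3$ leaves remain. This defines a cut with both sides of size at least $s/3$, and every edge it cuts has $s^*(e)>2s/3$. So our split of the cluster costs at most $\alpha s$ times the $H$-weight of the cluster's edges with $s^*(e)>2s/3$.

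The sizes of the clusters containing a given edge $e$ decrease geometrically. Those below $\frac32s^*(e)$ therefore sum to $O(s^*(e))$. Hence $\mathrm{cost}_H(T)\le O(\alpha)\,\mathrm{cost}_H(T^*)$.

Now apply (10) to the indicators in (4), whose squared norms sum to $n^2$. Since $\mathrm{cost}_R(T)\le n\,w(R)$,

$$\mathrm{cost}_G(T)\le\mathrm{cost}_H(T)+2n\,w(R)+\frac{\tau_0n}2,\qquad\mathrm{cost}_H(T^*)\le\Gamma\,\mathrm{OPT}+\frac{\tau_0n}2.$$

Combining the three inequalities gives

$$\mathrm{cost}_G(T)\le O(\alpha c^2)\,\mathrm{OPT}+O(\alpha)\,\tau_0n\,\mathrm{rk}_{\tau_0}(G).$$

As $\alpha=O(\log n)$, it suffices to choose $C_0$ so that $\tau\ge\tau_0\log^2n$. □

*Proof of Corollary 3.9.* We have $\mathrm{rk}_\tau(G)\le k$ and $L_G\succeq\mu(I-\Pi)$, where $\Pi$ projects onto the first $k$ eigenvectors.

Fix a tree and an integer $0\le t\le n/(2k)$. The matrix $X=\sum_{B\in\mathcal P_t}\mathbf 1_B\mathbf 1_B^\top$ has trace $n$ and operator norm at most $n/(2k)$. Therefore

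$$\sum_{B\in\mathcal P_t}\mathcal E_G(\mathbf 1_B)=\operatorname{tr}(L_GX)\ge\mu\Big(n-k\cdot\frac n{2k}\Big)=\frac{\mu n}2.$$

There are at least $n/(2k)$ such values of $t$, so (4) gives $\mathrm{OPT}\ge\mu n^2/(8k)$. Hence $\tau nk\le\frac{8\tau k^2}{\mu n}\mathrm{OPT}$. □

## B PROOF OF THE PURE EDGE-DP LOWER BOUND

*Proof of Theorem 4.1.* **Construction.** Fix $k$ blocks of $s$ vertices, and make each a clique with edge weight $\mu/s$. For a perfect matching $M$ on the blocks, form $G_M$ by joining each matched pair with a uniformly weighted complete bipartite graph of total weight $\omega=1/(4\epsilon)$. This graph is regular.

The cliques alone have Laplacian eigenvalues $0$, with multiplicity $k$, and $\mu$. Adding edges lowers no eigenvalue, so $\mu_{k+1}\ge\mu$. Each of the $k/2$ components has $2s$ vertices and weight $\mu(s-1)+\omega\le\mu s$. Separating the components first gives $\mathrm{OPT}\le k\mu s^2=\mu n^2/k$.

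**Most block pairs are far apart.** For a tree $T$, let $\Delta_T(i,j)$ be the average of $|\mathrm{leaves}(T[u\vee v])|$ over $u$ in block $i$ and $v$ in block $j$. Over all vertex pairs, these subtree sizes sum to $(n^3-n)/3$ (Dasgupta, 2016). Pairs inside blocks contribute at most $n^2(s-1)/2$. Hence every tree satisfies

$$\sum_{i<j}\Delta_T(i,j)\ge\frac1{s^2}\Big(\frac{n^3}3-\frac{n^3}{2k}\Big)\ge\frac{nk^2}{12}.\tag{15}$$

**Matched pairs are not much closer.** Let $M$ be uniformly random, let $T=\mathcal A(G_M)$, and fix blocks $i\ne j$. If $M$ matches them to other blocks $i'$ and $j'$, replace those two pairs by $\{i,j\}$ and $\{i',j'\}$. By symmetry, the resulting matching is uniform among those containing $\{i,j\}$.

This switch changes the weights by at most $4\omega=1/\epsilon$ in $\ell_1$. Group privacy over $\lceil1/\epsilon\rceil\le2/\epsilon$ steps gives

$$\mathbb E\big[\Delta_T(i,j)\mid\{i,j\}\in M\big]\ge e^{-2}\,\mathbb E[\Delta_T(i,j)].$$

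Each pair of blocks is matched with probability $1/(k-1)$. Counting only the edges between blocks and using (15),

$$\mathbb E[\mathrm{cost}_{G_M}(T)]\ge\frac{\omega e^{-2}}{k-1}\cdot\frac{nk^2}{12}\ge\frac{nk}{400\,\epsilon}.$$

Some fixed matching attains at least this average, and its graph proves the theorem. □
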